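# The Price of an Unknown Language in Constraint Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Language-free constraint acquisition relies on the idea that a network which reuses a few relations can be learned from few examples, even when these relations are unknown. We study when a polynomial-time learner can benefit from this reuse. We fix the arity $r\ge 2$ and count PAC examples per constraint in the worst case, up to logarithmic factors and an overhead per relation that is sublinear in the number of variables and polynomial in the domain size $d$. If each relation forbids at most $\tau$ tuples, learning the tuples one by one costs $\tau$ examples per constraint. We give a polynomial-time algorithm that needs only $\tau^{1/2}d^{r/4}$ and outputs a cost function network. This is a polynomial saving as soon as $\tau$ is polynomially larger than $d^{r/2}$. Under the bipartite planted clique conjecture, we prove that no polynomial-time learner achieves a polynomial saving when $\tau\le d^{r/2}$, even for languages with a single relation.

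## 1 Introduction

Constraint programming lets a user solve a combinatorial problem by stating it as a constraint network. Writing this network takes expertise, and constraint acquisition aims to learn it from assignments labelled as solutions or non-solutions.

Most acquisition systems are told which relations may occur. CONACQ selects constraints from a set of candidates [Bessiere *et al.*, 2017], and MODELSEEKER draws them from a catalog [Beldiceanu and Simonis, 2012]. Bessiere, Carbonnel and Himeur [2023] removed this requirement by searching for a consistent network over a smallest language. They proved that this search is NP-hard, solved it with a MAX-SAT model, and named the number of examples as one of the limitations of their method.

The reason to look for a small language is statistical. Consider a network with $n$ variables, domain size $d$ and $c$ constraints, over $k$ relations of arity $r$ that each forbid at most $\tau$ tuples. Up to logarithmic factors, $c+k\tau$ examples suffice given unlimited time, because each relation is paid for once. The best polynomial-time bound we know of is $c\tau$, obtained by learning each forbidden tuple of each constraint separately [Haussler, 1988]. It gains nothing from the language being small. NP-hardness does not settle whether this loss is necessary, since an accurate learner need not return a network over a small language.

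In this paper we ask when an efficient learner can profit from a small unknown language. We obtain three results, for any fixed arity $r\ge2$. The notation $\tilde O$ hides logarithmic factors, and the accuracy is constant.

- **An algorithm.** For every fixed $\kappa>0$ and every distribution of examples, a polynomial-time algorithm learns from $\tilde O(c\,\tau^{1/2}d^{r/4}+k\,n^{\kappa}d^{O(1)})$ examples. For arbitrary relations, the cost per constraint drops from $d^r$ to $d^{3r/4}$. The output is a cost function network of arity $r$.
- **A lower bound.** Under the bipartite planted clique conjecture, polynomial-time learners need $c\tau$ examples, up to logarithmic factors, when $\tau$ is a fixed power of $d$ below $d^{r/2}$. This holds for any output format, for $k=1$, and for $c$ larger than any prescribed power of $d$.
- **Dense networks.** A variant of the algorithm learns from $\tilde O(\sqrt{kc\tau n^r}+d^{5r})$ examples. For networks with $\Omega(n^r)$ constraints and a bounded number of relations, this is $\sqrt\tau$ per constraint.

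Under the conjecture, the first two results locate a threshold: in the worst case, reusing a relation saves a polynomial factor per constraint exactly when $\tau$ is polynomially larger than $d^{r/2}$. We do not determine the optimal saving above the threshold.

Several earlier works are close to ours. Gaps between the number of examples needed with and without a time limit were studied by Decatur *et al.* [2000], and were obtained for natural problems by Berthet and Rigollet [2013] and Daniely *et al.* [2013]. Sharing is exploited efficiently in matrix completion [Herbster *et al.*, 2016] and in multitask learning [Kong *et al.*, 2020; Bairaktari *et al.*, 2022]. The last of these papers gives both a boosting algorithm and a conditional hardness result. In these settings, each example names the entry or the task that it concerns. A non-solution does not say which constraint it violates, and this is the main difficulty that our algorithm has to overcome. Recent results on learning conjunctions of constraints [ten Cate, 2026] concern a fixed language.

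Section 2 gives the necessary background. Section 3 defines the price of an unknown language, states the threshold theorem and proves the lower bound. Section 4 presents and analyzes the algorithm. Section 5 concludes.

## 2 Background

### 2.1 Constraint Programming

Throughout the paper, $r\ge2$ is a constant, $X$ is a set of $n$ variables and $D$ is a domain of size $d\ge2$. A *scope* is an element of $X^r$, and a *relation* is a subset $R$ of $D^r$. We say that $R$ *forbids* the tuples of $D^r\setminus R$. Scopes may repeat variables, so smaller arities are covered. An assignment $A:X\to D$ *violates* the constraint $\langle R,s\rangle$ if $A[s]\notin R$.

**Definition 1** (Constraint network). *A $(c,k,\tau)$-network is a set of at most $c$ constraints that use at most $k$ distinct relations, each forbidding at most $\tau$ tuples. A solution is an assignment that violates no constraint.*

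Since redundant constraints can be dropped, we assume $1\le k\le c\le(nd)^r$ and $1\le\tau\le d^r$.

A *cost function network* [Schiex *et al.*, 1995] gives a cost, possibly infinite, to each tuple on each scope. Together with a bound, it accepts the assignments whose total cost does not exceed this bound. We allow negative costs, which can be removed by shifting the costs and the bound.

### 2.2 Constraint Acquisition

We use the PAC model [Valiant, 1984]. An *example* $e$ is an assignment drawn from an unknown distribution. It is labelled *positive* if it is a solution of the target network and *negative* otherwise. We write $e[s]$ for its tuple on scope $s$.

A learner receives $n,d,c,k,\tau$ and independent examples, and returns a classifier. It *$(\varepsilon,\delta)$-learns* a class of networks if, for every target in the class and every distribution, the classifier has error at most $\varepsilon$ with probability at least $1-\delta$. A *polynomial-time learner* runs in time polynomial in $n$, $d$, $1/\varepsilon$ and $1/\delta$, and its classifier can be evaluated within the same time bound.

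We recall two classical facts for constant $\varepsilon$ and $\delta$. First, a finite class $\mathcal C$ is learned from $O(\log|\mathcal C|)$ examples by returning any consistent member [Blumer *et al.*, 1987]. Second, a conjunction of at most $p$ out of $q$ given Boolean features is learned in polynomial time from $p\log^{O(1)}q$ examples [Haussler, 1988].

### 2.3 Planted Bicliques

The problem $\mathrm{BPC}(p,q,p',q')$ is to distinguish two distributions on $p\times q$ Boolean matrices. In the *null* distribution, the entries are independent fair bits. In the *planted* distribution, we also choose a set $U$ of $p'$ rows and a set $V$ of $q'$ columns, uniformly and independently, and set all entries of $U\times V$ to 1. The *advantage* of an algorithm is the difference between its acceptance probabilities under the two distributions.

We use the following form of the bipartite planted clique conjecture of Brennan and Bresler [2020]. Evidence for it is given in that paper and in [Feldman *et al.*, 2017].

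**Conjecture 1.** *Let $p,q,p',q'$ be efficiently computable functions of $d$ with $p,q=d^{\Theta(1)}$, $p'\le p^{1/2-\zeta}$ and $q'\le q^{1/2-\zeta}$ for some constant $\zeta>0$. No randomized polynomial-time algorithm has advantage at least $1/3$ on $\mathrm{BPC}(p,q,p',q')$ for all large $d$.*

## 3 The Price of an Unknown Language

We want to separate the cost of each constraint from a cost that is paid once per relation. We allow the latter to be large, which strengthens the lower bound.

**Definition 2** (Price). *Let $0<\beta\le1$. A learner* pays $\alpha\ge0$ at tightness $\beta$ *if there are constants $\kappa<1$ and $C$ such that, for all $n,d,c,k$, it $(1/20,1/20)$-learns the $(c,k,\lfloor d^{\beta r}\rfloor)$-networks from*
$$O\big((c\,d^{\alpha r}+k\,n^{\kappa}d^{C})\log^C(nd)\big)$$
*examples. We denote by $\mathrm{price}(\beta)$ the infimum of the values paid by polynomial-time learners.*

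The facts of Section 2.2 give three points of comparison.

- With unlimited time a learner pays 0, because there are only $\exp(O((c+k\tau)\log(nd)))$ targets.
- A polynomial-time learner that is given the language also pays 0, because the target is a conjunction of at most $c$ out of $kn^r$ known constraints.
- Without the language, the target is a conjunction of at most $c\tau$ out of $(nd)^r$ conditions of the form $A[s]\ne t$. Hence $\mathrm{price}(\beta)\le\beta$.

Our main theorem says when the last bound can be improved.

**Theorem 1.** *Let $r\ge2$. For every $\beta>1/2$,*
$$\mathrm{price}(\beta)\le\frac\beta2+\frac14<\beta .$$
*If Conjecture 1 holds, then $\mathrm{price}(\beta)\ge\min(\beta,1/2)$ for every $\beta$. In particular, under this conjecture, $\mathrm{price}(\beta)=\beta$ if and only if $\beta\le1/2$.*

The upper bound follows from Theorem 3 in Section 4, with $h=r+1$. The lower bound follows from the next theorem. Its case (b) shows that the hardness persists when there are only linearly many variables in the number of constraints.

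**Theorem 2.** *Assume Conjecture 1. Fix $r\ge2$, a rational $0<\beta<1/2$ and an integer $K\ge1$, and let $\tau=\lfloor(d-1)^{\beta r}\rfloor$. There are parameters $n,c,k$, bounded by a polynomial in $d$ and with $c\ge d^K$, such that no polynomial-time learner $(1/20,1/20)$-learns the $(c,k,\tau)$-networks from $c\tau/\ln^3d$ examples for all large $d$. The parameters can be chosen to satisfy either of the following for large $d$:*

*(a) $k=1$ and $n\le c\,d^{2r}$;*

*(b) $k\le d^{2r}$ and $n=rc$.*

*Proof.* Let $\star\in D$, $Q=(D\setminus\{\star\})^r$ and $q=|Q|$. Define
$$a=\lceil (q/\tau)\ln^2q\rceil,\qquad G=q^K,\qquad c_0=Ga,\qquad H=c_0q .$$
Take $k=1$ in case (a) and $k=aq$ in case (b), and let $c=kc_0$.

We consider matrices whose rows are the triples $(i,j,l)\in[G]\times[a]\times[H]$ and whose columns are the tuples of $Q$. There are $p=c_0H=c_0^2q$ rows. Since $p$ is polynomial in $q$, Conjecture 1 applies to $\mathrm{BPC}(p,q,c_0,\tau)$.

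*The variables.* There is a variable $x_{o,i,j}$ for each $(o,i,j)\in[k]\times[G]\times[a]$, and a sequence $z_{j,l}$ of $r-1$ variables for each $(j,l)\in[a]\times[H]$. Thus $n=kc_0+(r-1)aqc_0$. As $aq=O(q^{2-\beta}\ln^2q)$, the bounds in (a) and (b) hold. We write $s(o,i,j,l)$ for the scope $(x_{o,i,j},z_{j,l})$.

*The examples.* Given matrices $Z_1,\dots,Z_k$, choose independent uniform bijections $\pi_{o,i,j}:[q]\to Q$. For each $(o,i,v)\in[k]\times[G]\times[q]$, draw a fair bit $y$ and create an example, labelled negative if and only if $y=1$. Its assignment is defined as follows.

- For each $j$, let $t=\pi_{o,i,j}(v)$ and set $x_{o,i,j}=t_1$.
- For this $j$ and each $l$, set $z_{j,l}=(t_2,\dots,t_r)$ if $Z_o[(i,j,l),t]=y$, and $z_{j,l}=(\star,\dots,\star)$ otherwise.
- Set all other variables to $\star$.

This gives a list of $m_0=kGq=cq/a=\Omega(c\tau/\ln^2d)$ examples. We call those with first index $o$ the *block* $o$. Each matrix entry is read exactly once.

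*Planted matrices.* Suppose that every $Z_o$ is planted, with sets $U_o$ and $V_o$. Consider the $(c,k,\tau)$-network with constraints
$$\langle D^r\setminus V_o,\ s(o,i,j,l)\rangle\qquad\text{for } o\in[k],\ (i,j,l)\in U_o .$$
We claim that it is consistent with the whole list with probability $1-o(1)$.

In example $(o,i,v)$, a constraint with a different pair $(o,i)$ is satisfied, because its first variable has value $\star$. The scope $s(o,i,j,l)$ carries $\pi_{o,i,j}(v)$ if the corresponding entry equals $y$, and a tuple containing $\star$ otherwise. All entries of $U_o\times V_o$ equal 1. Hence the example is a non-solution if and only if $y=1$ and there are $j,l$ with
$$\pi_{o,i,j}(v)\in V_o\quad\text{and}\quad(i,j,l)\in U_o .$$

The number $Y$ of indices $j$ with $\pi_{o,i,j}(v)\in V_o$ is binomial with parameters $a$ and $\tau/q$. The set $U_o$ misses the corresponding $YH$ rows with probability at most $(1-YH/p)^{c_0}\le \exp(-Y)$. So suitable $j,l$ fail to exist with probability at most
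$$\mathbb E[\exp(-Y)]\le\exp(-a\tau/(2q))\le q^{-(\ln q)/2}.$$
A union bound over the polynomially many examples proves the claim.

*The distinguisher.* Suppose that a learner as in the statement exists. Given a matrix $Z$, choose $o\in[k]$ uniformly, set $Z_o=Z$, and draw the other matrices from the planted distribution. Build the list and run the learner, within its time bound, on independent uniform draws from the list. Then choose a uniform example of block $o$, and accept if it is classified correctly.

If $Z$ is planted, the matrices are independent and identically distributed. Thus $o$ is independent of the list and of the classifier, and the test example is uniform in the list. We accept with probability at least $(19/20)^2-o(1)$.

If $Z$ is null, the outcomes of the comparisons between entries of $Z$ and labels are independent fair bits, whatever the labels are. The labels of block $o$ are therefore independent fair bits, given all assignments and all other blocks. The test example was drawn for training with probability at most $c\tau/(m_0\ln^3d)=o(1)$. We accept with probability at most $1/2+o(1)$.

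The advantage exceeds $1/3$ for large $d$, contradicting Conjecture 1. $\square$

To deduce the lower bound of Theorem 1, suppose that a polynomial-time learner pays $\alpha<\min(\beta,1/2)$, with constants $\kappa$ and $C$. Apply Theorem 2(a) with a rational $\beta'$ such that $\alpha<\beta'<\min(\beta,1/2)$, and with $K\ge(2r+C)/(1-\kappa)$. Then $kn^\kappa d^C\le c^\kappa d^{2r+C}\le c$. The learner uses $c\,d^{\alpha r}\log^{O(1)}d$ examples on these networks, which is fewer than Theorem 2 permits.

## 4 Learning over an Unknown Language in Polynomial Time

In this section we prove the following result, which uses no complexity assumption.

**Theorem 3.** *Fix integers $r\ge2$ and $h\ge1$, and let $\lambda=\lceil\log_2(8n^rd^r/\delta)\rceil$. A deterministic polynomial-time algorithm $(\varepsilon,\delta)$-learns the $(c,k,\tau)$-networks from*
$$O\!\left(\frac{\lambda}{\varepsilon^2}\,c\,\tau^{1/2}d^{r/4}+\frac{\lambda^2}{\varepsilon^3}\,k\,n^{r/h}d^{r(h+1)}\right)$$
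*examples. It outputs a cost function network of arity $r$ with a bound. It uses $c$, $k$ and $\tau$ only to choose the number of examples.*

### 4.1 Method Overview

Each scope has a *profile*, which records how much more often each tuple occurs on it in negative examples than in positive ones. One profile says little about a relation. However, if many constraints share a relation and each explains $T$ negative examples, then their profiles have an average inner product of at least $T^2/\tau$. Once frequent tuples are filtered out, an inner product of about $d^{r/2}$ is enough for one profile to be a useful table on another scope. This gives $T\approx\tau^{1/2}d^{r/4}$.

We use such tables in a boosting procedure that keeps the description of the classifier short. A table costs $d^r$ bits, so it is kept only if it can be used $d^r$ times. The obstacle is that a few examples may contribute to the profiles of very many scopes. The first uses of a table can then destroy its correlation with all the others. These examples cannot be recognized directly, because we do not know which scopes share a relation. We show that they can be exposed by guessing fewer than $h$ examples, and that the progress made afterwards pays for discarding them.

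The method builds on several known ideas: elimination by positive examples [Valiant, 1984], greedy covering [Haussler, 1988], gradient boosting [Friedman, 2001] and Occam's razor [Blumer *et al.*, 1987]. Comparing rows by inner products is a standard test for planted bicliques, and Kong *et al.* [2020] compare tasks in a related way. Lemma 2 is a two-family variant of the restriction argument that produces spread set families [Alweiss *et al.*, 2021].

### 4.2 The Algorithm

Let $N=n^r$ and $M=d^r$, and define
$$L=\lceil80\lambda/\varepsilon\rceil,\quad \Delta=LM,\quad \gamma=L\lceil\sqrt M\rceil,\quad \eta=\gamma/\Delta,\quad P=\lfloor N^{1/h}\rfloor+1 .$$
The algorithm draws two samples $E_0$ and $E_1$ of $m$ examples each. Repeated draws are treated as distinct examples. A *cell* is a pair $(s,t)\in X^r\times D^r$, and an example $e$ *uses* it if $e[s]=t$.

**Filtering.** A cell is *live* if no positive example of $E_0$ uses it. Let $S=E_1$. While some live cell is used by at least $L$ examples of $S$, *ban* this cell and remove these examples from $S$.

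We say that a scope $s$ *touches* $e\in S$ if $(s,e[s])$ is live. After filtering, each live cell is used by fewer than $L$ examples of $S$, so each scope touches at most $\Delta$ examples. Every cell forbidden by the target is live and is used only by negative examples.

**State.** The algorithm maintains costs $W(s,t)$ and an offset $b$, all initially 0. The score of an assignment is
$$f(A)=b+\eta\sum_sW(s,A[s]).$$
The classifier rejects $A$ if $A$ uses a banned cell or $f(A)>0$. It is a cost function network in which banned cells have infinite cost.

Let $y_e=1$ for negative examples and $y_e=-1$ for positive ones. The potential is $\Phi=\sum_{e\in S}\ell(y_ef(e))$, where
$$\ell(z)=\begin{cases}1/2-z&\text{if } z\le0,\\(1-z)^2/2&\text{if } 0\le z\le1,\\0&\text{if } z\ge1.\end{cases}$$
The function $\ell$ is convex and its derivative is 1-Lipschitz. The *weight* of $e$ is $\omega_e=-\ell'(y_ef(e))\in[0,1]$. Misclassified examples of $S$ have weight 1. The *profile* of a scope $s$ is the vector $B_s\in[-L,L]^{D^r}$ given by
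$$B_s(t)=\sum_{e\in S:\ e[s]=t}y_e\omega_e$$
if $(s,t)$ is live, and $B_s(t)=0$ otherwise. Weights and profiles always refer to the current state.

The state is changed by three nested operations.

**Update.** Given a table $g\in\{-1,1\}^{D^r}$, an update on a scope $s$ is *allowed* if $\langle B_s,g\rangle\ge\gamma$. It adds $g(t)$ to $W(s,t)$ for every live cell $(s,t)$.

**Batch.** A *candidate* is a table obtained from a scope $s'$ and a threshold $\theta\in[-L,L]$ by setting $g(t)=1$ if and only if $B_{s'}(t)>\theta$. A batch computes the at most $N(M+1)$ candidates and tries them in turn. For a candidate $g$, it repeatedly performs an allowed update with $g$, on the first scope that admits one. If it completes $M$ updates, the batch succeeds and ends. Otherwise it undoes these updates and tries the next candidate. The batch fails if no candidate is left.

**Phase.** For $J\subseteq S$, let $\mathcal X_J$ be the set of scopes that touch every example of $J$. An example is *popular for $J$* if it is touched by more than $|\mathcal X_J|/P$ scopes of $\mathcal X_J$. The phase for $J$ *discards* all popular examples from $S$ and then runs $PL$ batches. If a batch fails, the phase fails and is undone entirely.

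**Main loop.** Set $b$ to a value that minimizes $\Phi$. Try the phases for all $J\subseteq S$ with $|J|<h$ until one succeeds, and repeat. When none succeeds, return the current classifier.

### 4.3 Analysis

We first bound the number of changes that the algorithm can make.

**Lemma 1.** *An allowed update decreases $\Phi$ by at least $L/2$ and changes the vector of weights by at most $\gamma$ in $\ell_1$ norm. The numbers of banned cells, of updates kept and of examples finally discarded are each at most $m/L$. The algorithm runs in time polynomial in $m,N,M,L$.*

*Proof.* An update on $s$ changes $f(e)$ by $\eta g(e[s])$ for the examples touched by $s$, and leaves the other scores unchanged. Since $\ell'$ is 1-Lipschitz, the change in $\Phi$ is at most
$$-\eta\langle B_s,g\rangle+\frac{\eta^2L}2\|g\|_2^2\le-\eta\gamma+\frac{\eta^2\Delta}2=-\frac{\gamma^2}{2\Delta}\le-\frac L2 .$$
For the same reason, the weights change by at most $\eta L\|g\|_1\le\eta\Delta=\gamma$ in total.

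Initially $\Phi\le m/2$. The potential is nonnegative, and neither discarding examples nor optimizing $b$ increases it. Hence at most $m/L$ updates are kept. Each ban removes at least $L$ examples, so there are at most $m/L$ bans.

The scopes of $\mathcal X_J$ touch examples at most $|\mathcal X_J|\Delta$ times in total, so a phase discards at most $P\Delta$ examples. A successful phase keeps $PLM=P\Delta$ updates. Thus there are no more discarded examples than kept updates.

There are at most $m$ successful phases, and each iteration of the main loop tries at most $(m+1)^{h-1}$ phases of polynomial cost. As a function of $b$, the potential is convex and piecewise quadratic, with breakpoints at multiples of $1/M$. A minimizer with denominator at most $mM$ can therefore be computed exactly. $\square$

The next lemma shows that a suitable guess $J$ exposes the harmful examples for a large part of any set of scopes, although this set is unknown to the algorithm.

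**Lemma 2.** *For every nonempty set $U$ of scopes, there is $J\subseteq S$ with $|J|<h$ such that $U'=U\cap\mathcal X_J$ has the following properties:*

1. *$|U'|\ge|U|/M^{h-1}$;*
2. *every example of $S$ that is not popular for $J$ is touched by at most $|U'|/M$ scopes of $U'$.*

*Proof.* Start with $J=\emptyset$. While some example violates the second property, add it to $J$. Each addition keeps more than a fraction $1/M$ of $U\cap\mathcal X_J$, so this set remains nonempty. It keeps at most a fraction $1/P$ of $\mathcal X_J$, because the example was not popular. After $j$ additions we have $1\le|\mathcal X_J|\le N/P^j$. Since $P^h>N$, the process stops with $j<h$. $\square$

We now show that the algorithm cannot stop while its training error is large. Let $T=\sqrt{2\tau L\gamma}$ and assume that
$$m\ge\frac{32}{\varepsilon}\left(cT+kL^2PM^{h+1}\right).\tag{1}$$

**Lemma 3.** *If (1) holds, $b$ minimizes $\Phi$, and more than $\varepsilon m/4$ examples of $S$ are misclassified, then some phase succeeds.*

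*Proof.* The total weight exceeds $\varepsilon m/4$. Optimality of $b$ gives $\sum_{e\in S}y_e\omega_e=0$, so the negative examples have total weight more than $\varepsilon m/8$. Assign each negative example to one target constraint that it violates. The *load* of a constraint is the total weight of the examples of $S$ assigned to it. Every load is at most $\tau L$.

*Choice of the phase.* By (1), the constraints of load less than $2T$ have total load at most $2cT\le\varepsilon m/16$. So at least $\varepsilon m/(16\tau L)$ constraints have load at least $2T$. Hence there are a relation $R$ and a set $U$ of at least $\varepsilon m/(16k\tau L)$ scopes such that, for each $s\in U$, $\langle R,s\rangle$ is a target constraint of load at least $2T$.

Let $J$ and $U'$ be given by Lemma 2. By (1),
$$|U'|\ge\frac{\varepsilon m}{16k\tau LM^{h-1}}\ge\frac{2P\Delta M}{\tau}.$$
Since $\tau\le M$, we have $MT/\tau\ge\sqrt{2ML\gamma}\ge\gamma$. Therefore
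$$T|U'|\ge2P\Delta\gamma .\tag{2}$$

We show that the phase for $J$ succeeds. Before the phase, the constraints $\langle R,s\rangle$ with $s\in U'$ have total load at least $2T|U'|$. Discarding removes at most $P\Delta$ of this load. At any time at most $P\Delta$ updates of the phase are in effect, and each removes at most $\gamma$. By (2), the total load of these constraints is at least $T|U'|$ throughout the phase.

*Choice of the table.* Consider the start of any batch of this phase. Let
$$\bar B=\frac1{|U'|}\sum_{s\in U'}B_s\qquad\text{and}\qquad V=D^r\setminus R .$$
The cells of $U'\times V$ are live and are used only by negative examples. The bound on the load thus gives $\sum_{t\in V}\bar B(t)\ge T$. By the Cauchy–Schwarz inequality,
$$\frac1{|U'|}\sum_{s'\in U'}\langle\bar B,B_{s'}\rangle=\|\bar B\|_2^2\ge\frac{T^2}{\tau}=2L\gamma .$$
So $\langle\bar B,B_{s'}\rangle\ge2L\gamma$ for some scope $s'$. If $\theta$ is uniform in $[-L,L]$, the candidate defined by $s'$ and $\theta$ has expectation $B_{s'}/L$. Hence some candidate $g$ satisfies $\langle\bar B,g\rangle\ge2\gamma$.

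*The table can be used $M$ times.* Keep $g$ fixed and let $\bar B$ follow the current weights. Then
$$\langle\bar B,g\rangle=\sum_{e\in S}y_e\omega_e\,\rho_e,\qquad\text{where}\quad\rho_e=\frac1{|U'|}\sum_{s\in U'\text{ touching }e}g(e[s]).$$
The popular examples have been discarded, so $|\rho_e|\le1/M$ by Lemma 2. By Lemma 1, an update on any scope, in $U'$ or not, changes $\langle\bar B,g\rangle$ by at most $\gamma/M$. After fewer than $M$ updates we still have $\langle\bar B,g\rangle\ge\gamma$, so some scope of $U'$ admits an allowed update.

The batch therefore succeeds, with $g$ or with an earlier candidate. This holds for every batch of the phase. $\square$

*Proof of Theorem 3.* Take the smallest $m$ satisfying (1). Since $T=O(L\tau^{1/2}M^{1/4})$ and $P\le2N^{1/h}$, the number $2m$ of examples is as stated. Lemma 1 bounds the running time.

We first bound the error on $E_1$. Fix a cell, and suppose that exactly $j$ of the $2m$ examples are positive and use it. By symmetry, they all lie in $E_1$ with probability at most $2^{-j}$. So, except with probability $NM2^{-\lambda}\le\delta/2$, every live cell is used by fewer than $\lambda$ positive examples of $E_1$.

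The examples removed by filtering are all rejected, so in this event at most $\lambda m/L$ of them are misclassified. At most $m/L$ examples are discarded. By Lemma 3, at most $\varepsilon m/4$ of the remaining ones are misclassified. In total, the output misclassifies at most $\varepsilon m/2$ examples of $E_1$.

Next, fix $E_0$, which determines the live cells, and let $u=\lfloor m/L\rfloor\ge1$. We count the possible outputs.

- There are at most $(2NM)^u$ sets of at most $u$ banned cells.
- The costs are determined by at most $u/M$ batches, each described by a table and $M$ scopes. This gives at most $(1+(2N)^M)^{u/M}\le(3N)^u$ possibilities.
- The sum $\sum_sW(s,A[s])$ is an integer in $[-u,u]$. Given the bans and costs, varying $b$ yields at most $2u+2\le4^u$ classifiers.

The output thus belongs to a family that does not depend on $E_1$ and has size at most
$$(24N^2M)^u\le2^{5\lambda u}\le\exp(\varepsilon m/16).\tag{3}$$
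By the Chernoff bound, a fixed classifier with error more than $\varepsilon$ misclassifies at most $\varepsilon m/2$ examples of $E_1$ with probability at most $\exp(-\varepsilon m/8)$. This happens for some member of the family with probability at most $\exp(-\varepsilon m/16)\le\delta/2$, since $m\ge L$. $\square$

### 4.4 Dense Networks

The networks of Theorem 2 constrain only a small fraction of all scopes. Several benchmarks of Bessiere *et al.* [2023] constrain a large fraction. For large dense networks with few relations, sharing can be exploited below the threshold as well.

**Theorem 4.** *Fix $r\ge2$. A polynomial-time algorithm $(\varepsilon,\delta)$-learns the $(c,k,\tau)$-networks from*
$$O\!\left(\frac\lambda{\varepsilon^2}\sqrt{kc\tau n^r}+\frac{\lambda^2}{\varepsilon^3}\,d^{5r}\right)$$
*examples, where $\lambda$ is as in Theorem 3. It outputs a cost function network of arity $r$ with a bound.*

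*Proof.* We modify the algorithm by taking $P=M^3$, trying only $J=\emptyset$, and using a single candidate per batch.

Let $B$ be the matrix whose rows are the profiles, and let $\sigma$ be its largest singular value. Compute a vector $v$ with $\|v\|_2\le\sqrt M$ and $\|Bv\|_2\ge0.9\,\sigma\sqrt M$, which takes polynomial time. The candidate $g$ is obtained by rounding the entries of $v$ towards zero to multiples of $1/M$. Since $M\ge4$, we have $\|g\|_2^2\le M$ and $\|Bg\|_2\ge\sigma\sqrt M/2$. Each update of the batch may use $g$ or $-g$. Lemma 1 still holds, because its proof only needs $\|g\|_2^2\le M$ and $\|g\|_1\le M$.

Take
$$m=\left\lceil\frac{128L\sqrt{kc\tau N}+32P\Delta\gamma}{\varepsilon}\right\rceil .$$
We prove the conclusion of Lemma 3 for this $m$. The total load initially exceeds $\varepsilon m/8$ and loses at most $2P\Delta\gamma\le\varepsilon m/16$ during the phase. If a relation $R$ occurs in $c_R$ constraints, their total load is at most the sum of the entries of $B$ on their forbidden cells, hence at most $\sigma\sqrt{c_R\tau}$. Summing over the relations gives $\varepsilon m/16\le\sigma\sqrt{kc\tau}$. At the start of each batch, we therefore have $\sigma\ge8L\sqrt N$ and $\|Bg\|_2\ge2\gamma\sqrt N$.

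Each remaining example is touched by at most $N/P$ scopes, and $|g(t)|\le\sqrt M$ for all $t$. So an update moves $Bg$ by at most $\gamma\sqrt{NM/P}=\gamma\sqrt N/M$ in Euclidean norm. After fewer than $M$ updates we still have $\|Bg\|_2\ge\gamma\sqrt N$. Some scope then has $|\langle B_s,g\rangle|\ge\gamma$ and admits an allowed update. Hence the phase succeeds.

Finally, each entry of a table takes at most $3M^2$ values. The three factors in the count of outputs become $(2NM)^u$, $(7NM^2)^u$ and $(4M^2)^u$. Their product is at most $2^{5\lambda u}$, as in (3), and the rest of the proof of Theorem 3 is unchanged. $\square$

## 5 Conclusion

We showed that a polynomial-time learner can benefit from a small unknown language under every distribution of examples, despite the NP-hardness of finding that language. Under the bipartite planted clique conjecture, a polynomial saving per constraint is possible in the worst case exactly when relations may forbid polynomially more than $d^{r/2}$ tuples. Under the same conjecture, the general bound of about $c+k\tau$ examples achieved by exact search is out of reach in polynomial time.

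Several questions remain open. For arbitrary relations, we only place the price between $1/2$ (under the conjecture) and $3/4$. Our algorithms return cost function networks, and we do not know whether the same bounds can be achieved with hard constraints on the original variables alone. Lastly, the additive terms in our bounds are large, so the savings apply to networks that are large compared with their domain. We have not evaluated the algorithms experimentally.
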